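# Switching Costs as Optimal Regularisers in Dynamic Strategy Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a rule for switching among strategies should be estimated with a switching cost above the one actually paid, and by how much. When the predictors follow a known $d$-dimensional random walk, planning with an inflated cost learns arbitrary bounded rewards, with no smoothness assumption. We determine the minimax regret in every dimension. For an effective sample size $N$, it is of order $N^{-1/2}$ if $d\le3$, $N^{-1/2}\ln N$ if $d=4$, and $(\ln N/N)^{2/d}$ if $d\ge5$. Ridge regression cannot replace the inflation: when switching is free and $d\ge2$, no linear forecast of the rewards improves on $N^{-2/(d+4)}$. For a general Markov state with unknown dynamics, we show that iterated regressions with an inflated cost are minimax optimal in large samples, up to a constant that does not depend on the state process. Apart from a logarithm, the required inflation is the standard error of the cumulative reward forecast over the holding period.

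## 1 Introduction

This paper studies the switching cost as a statistical tuning parameter. A decision maker observes predictors, holds one of finitely many strategies, and pays a cost $c$ for each change. Expected rewards are unknown and must be estimated. Cordoni et al. (2023) propose to solve the estimated dynamic programme with a larger cost $c+\lambda$. In their application to equity factors, a high cost improves out-of-sample performance, and the dynamic rule outperforms a myopic rule that switches about as often. Their error bounds do not explain these findings, because they show no gain from increasing the cost. It is therefore unclear how large $\lambda$ should be, and whether it achieves anything that a ridge penalty does not.

Our answer starts from an identity. Let $u(x)$ be the probability of holding a strategy in state $x$. The least turnover compatible with $u$ is the $L_1$ norm of the adjoint generator of the state process applied to $u$. For diffusive predictors, the switching cost thus penalises the Laplacian of $u$. This gives regularity to every policy worth paying for, however irregular the rewards are. It also means that an estimation error is harmless when its cumulative effect between two switches is below $\lambda$.

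We apply this idea to predictors that follow a random walk on an arbitrarily fine grid. The expected rewards are any bounded functions. We obtain matching upper and lower bounds for the regret, including the logarithmic factors and the dependence on the true cost. The rate is parametric with up to three predictors, and four is the critical dimension. We also show that linear forecasts without inflation lose a polynomial factor, whatever the basis and the fixed ridge penalty. So does the myopic least-squares rule, whatever cost it uses.

We then consider a general state process with unknown dynamics. We analyse a version of the regression algorithm of Cordoni et al. (2023) under a zero approximation error condition similar to theirs. The number of regressors, which governs their bound, moves to a second-order term. It is replaced by a measure in which a regressor counts only to the extent that it persists between switches. A lower bound shows that this measure is the correct one for every such process.

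The view of transaction costs as a regulariser is due to earlier work on one-period portfolio choice. Olivares-Nadal and DeMiguel (2018) prove an equivalence with robust and penalised problems and calibrate the cost from data. Hautsch and Voigt (2019) relate costs to covariance shrinkage. Gârleanu and Pedersen (2013) show, with known parameters, that costs favour persistent signals. Learning under intervention costs has been studied for scalar diffusions by Christensen and Strauch (2023) and Lee (2026), who plan with the true cost. Recent bounds for reinforcement learning with exogenous states grow with the number of exogenous states (Liang et al., 2026; Maran et al., 2026). To our knowledge, this literature contains no minimax theory for an inflated cost.

Several of our tools are borrowed. Describing a policy by its occupation measure goes back to Manne (1960). Our treatment of estimation errors combines reward shaping (Ng et al., 1999) with the dual norm argument for the Lasso (Bickel et al., 2009). An $L_1$ penalty on a Laplacian appears in graph trend filtering (Wang et al., 2016), where it is imposed on the regression function. The failure of linear methods parallels Donoho and Johnstone (1998).

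There are three contributions. The first is the minimax rate for optimal switching with arbitrary bounded rewards. The second is a separation of cost inflation from linear regularisation and from the myopic rule. The third is a model-free guarantee, with a formula for the inflation and a matching lower bound.

Section 2 states the problem and Section 3 gives the algorithm. Section 4 treats diffusive predictors and Section 5 general state processes. Section 6 concludes. The Appendix contains remarks on the assumptions and all proofs.

## 2 Problem Setup

The state $(X_t)$ is a stationary Markov process with marginal law $P$ and transition operator $\mathbb K$. It is not affected by the decisions. The strategies are $a\in\{0,1,\dots,m\}$. Their rewards, in excess of strategy $0$, are
$$R^a_{t+1}=\mu_a(X_t)+\varepsilon^a_{t+1},\qquad |\mu_a|\le B,\qquad \mu_0=\varepsilon^0_{t+1}=0 .$$
The sample consists of $X_1,\dots,X_{n+1}$ and the $n$ corresponding rewards of every strategy.

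A policy $\pi$ is evaluated on an independent stationary path $(X_t)_{t\ge0}$, starting from $A_{-1}=0$. It selects $A_t$ using the states observed so far and, possibly, independent randomisation. For a discount factor $\gamma\in(0,1)$, its turnover and its value per period are
$$\nu(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(A_t\ne A_{t-1}),\qquad V_c(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\mu_{A_t}(X_t)-c\,\nu(\pi).$$
For an estimated policy, these quantities are conditional on the sample. Define
$$V_c^*(\nu)=\sup_{\nu(\pi)\le\nu}V_c(\pi),\qquad V_c^*=\sup_\pi V_c(\pi).$$
The minimax regret is
$$\mathcal R(\nu,c)=\inf_{\hat\pi}\sup_{\mu}\big\{V_c^*(\nu)-\mathbb EV_c(\hat\pi)\big\},$$
where the class of rewards is specified in each section. The infimum is over all estimated policies, with no restriction on their turnover.

A policy with turnover above $B/c$ has negative value. Hence $V_c^*(B/c)=V_c^*$, and $\mathcal R(B/c,c)$ is the regret relative to the unrestricted optimum. When $c$ is zero or very small, $\nu$ specifies the policies with which we wish to compete. We call $1/\nu$ the holding period.

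We write $\mathbb G=\gamma\mathbb K$, $Pf=\int f\,dP$, $\langle f,g\rangle=P(fg)$, and $|f|_p$ for the $L_p(P)$ norm. For vectors, $|\cdot|$ is the Euclidean norm. The constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $m$ and, for the random walk, on $d$.

## 3 Estimation Algorithm

Let $\mathcal F$ be a linear space of functions of dimension $K$. Choose an inflation $\lambda>0$. For functions $q=(q_0,\dots,q_m)$, define
$$U_a(q)=\max\Big\{q_a-\max_bq_b,\;-(c+\lambda)\Big\}.$$
Start from $q^{(0)}=0$. For $j=1,\dots,J$ and each $a$, let $q_a^{(j)}\in\mathcal F$ be the least-squares fit of
$$R^a_{t+1}+\gamma U_a(q^{(j-1)})(X_{t+1})$$
as a function of $X_t$, $t=1,\dots,n$. At date $t<J$, the estimated policy $\hat\pi_\lambda$ selects a strategy $b$ that maximises
$$q_b^{(J-t)}(X_t)-(c+\lambda)1_{\{b\ne A_{t-1}\}}.$$
From date $J$ onwards it does not switch.

This is the algorithm of Cordoni et al. (2023) with three changes. The known cost is subtracted outside the regression, so that simulated actions are not needed. The continuation values are centred, and there is no ridge penalty or cap. The iterates are used in reverse order, as in Scherrer and Lesner (2012).

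## 4 Strategy Selection with Diffusive Predictors

### 4.1 Design

**State.** The state is the lazy simple random walk on the torus $\mathbb Z_L^d$. It stays in place with probability $1/2$ and otherwise moves to a uniformly chosen neighbour. There are $K=L^d$ states, $P$ is uniform, and the relaxation time is of order $L^2$.

**Rewards.** The $\mu_a$ are arbitrary functions bounded by $B$. The errors are i.i.d. normal with mean zero and variance $\sigma^2$, independent of the states. During a holding period the walk travels a distance of order $\nu^{-1/2}$. There are about $(\nu L^2)^{d/2}$ cells of this width. We define the effective sample size per cell and the rate by
$$N=\frac{nB^2}{\sigma^2(\nu L^2)^{d/2}},\qquad r_d(N)=\begin{cases}N^{-1/2},&d\le3,\\ N^{-1/2}\ln N,&d=4,\\ (\ln N/N)^{2/d},&d\ge5.\end{cases}$$

**Estimation.** In this section the transition law is known. Let $s$ be the largest power of two with $\nu s\le r_d(N)$, and set
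$$\tilde\mu_a(x)=\frac Kn\sum_{t=1}^nR^a_{t+1}1_{\{X_t=x\}},\qquad \hat\mu_a=\mathbb G^{s-1}\tilde\mu_a. \tag{1}$$

### 4.2 Results

**Theorem 1.** *There is a constant $C_0$, depending only on $d$, with the following property. Suppose that $BL\le\sigma$, $\ln N\ge1$, and*
$$C_0\max\{1-\gamma,L^{-2}\}\le\nu\le r_d(N)/C_0 .$$
*Then, for every true cost $c\in[0,B/\nu]$,*
$$\mathcal R(\nu,c)\asymp B\,r_d(N).$$
*The rate is attained by the policy that is optimal for the rewards (1) and the cost $c+\lambda$, where $\lambda=CB\,r_d(N)/\nu$ and $C$ is a sufficiently large constant.*

The condition $BL\le\sigma$ says that the Sharpe ratio over one relaxation time is at most one. The upper bound on $\nu$ holds when decisions are frequent. The following is the special case $\nu=B/c$ in the diffusion scaling, where a unit of time is $L^2$ periods.

**Corollary 1.** *Let $B=1-\gamma=L^{-2}$, $\sigma=L^{-1}$ and $n=TL^2$. Fix $c\in(0,1/C_0]$ and $T$ such that $\ln(Tc^{d/2})\ge1$. For all large $L$, the minimax regret per unit of time relative to the unrestricted optimum $V_c^*$ is of order*
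$$\frac{1}{c^{d/4}\sqrt T}\quad(d\le3),\qquad \frac{\ln(Tc^2)}{c\sqrt T}\quad(d=4),\qquad \frac1c\Big(\frac{\ln(Tc^{d/2})}{T}\Big)^{2/d}\quad(d\ge5).$$

These rates do not depend on the number of states, although the information $T/K$ about the reward in any one state vanishes as $L\to\infty$. The critical dimension has a simple source. The average reward on a cell of width $\ell$ has standard error proportional to $\ell^{-d/2}$, and the walk stays there for about $\ell^2$ periods. The error per switch is therefore proportional to $\ell^{2-d/2}$. Large cells dominate when $d<4$, and small cells when $d>4$.

Next, we consider the alternatives to inflation. Let $m=1$ and $c=0$. A *linear rule* holds strategy 1 in state $x$ if and only if $\sum_th_t(x)R^1_{t+1}>0$. The weights may depend in any way on the observed states and on the known parameters, but not on the rewards. This covers exact planning at the true cost after kernel or spline smoothing, or after ridge regression on any basis with any such choice of penalty. The *myopic rule with cost $\lambda$* uses the sample mean of $R^1_{t+1}$ in the current state. It selects strategy 1 if this mean exceeds $\lambda$, selects strategy 0 if it is below $-\lambda$, and otherwise does not switch.

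**Theorem 2.** *Let $m=1$, $c=0$, $N\ge1$ and $C_0\max\{1-\gamma,L^{-2}\}\le\nu\le1$.*

1. *If $d\ge2$, every linear rule satisfies*
$$\sup_\mu\{V_0^*(\nu)-\mathbb EV_0(\hat\pi)\}\gtrsim\min\big\{BN^{-2/(d+4)},\ \sigma\sqrt{K/n}\big\}.$$
2. *With the other parameters fixed, for all large $n$ and every $\lambda\ge0$, the myopic rule satisfies*
$$\sup_\mu\{V_0^*(\nu)-\mathbb EV_0(\hat\pi)\}\gtrsim\sigma\sqrt{K/(n\ln 2K)}.$$

Under the conditions of Theorem 1, the first bound is of order $BN^{-2/(d+4)}$. This exceeds $Br_d(N)$ by a power of $N$. Example 2 below compares both bounds with the model-free algorithm.

## 5 Analysis of the Algorithm for General State Processes

### 5.1 Additional Notation

Let $\psi=(\psi_1,\dots,\psi_K)^{\mathrm T}$ be an orthonormal basis of $\mathcal F$ in $L_2(P)$. It is used only in the analysis. Let $\mathbb G^*$ be the adjoint of $\mathbb G$ and define
$$\tau(u)=|(I-\mathbb G^*)u|_1 .$$
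For a standard normal vector $z\in\mathbb R^K$, put $Z=\psi^{\mathrm T}z$ and
$$w(\nu)=\mathbb E\sup\{\langle u,Z\rangle:\ 0\le u\le1,\ \tau(u)\le\nu\}.$$
By Lemma A.1, $w(\nu)$ is the expected apparent reward that the best policy with turnover at most $\nu$ extracts from pure estimation noise. Finally, define
$$D_j(x)=\Big|\sum_{i=0}^{j-1}\mathbb G^i\psi(x)\Big| .$$
For errors of variance $\sigma^2$, reward estimation gives the forecast of the discounted reward over the next $j$ periods an asymptotic standard error of $\sigma D_j(x)/\sqrt n$.

### 5.2 Assumptions

**Assumption 1.** (Rewards) The states and rewards are adapted to a filtration $(\mathcal G_t)$ with respect to which $(X_t)$ is Markov. For all $a$ and all real $b$, $\mathbb E[\exp(b\varepsilon^a_{t+1})\mid\mathcal G_t]\le\exp(\sigma^2b^2/2)$.

**Assumption 2.** (Approximating Function Class) The space $\mathcal F$ contains the constants, each $\mu_a$, and $\mathbb Kf$ for every bounded measurable $f$.

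**Assumption 3.** (Gram Matrix) We have $n\ge2$ and $\sup_x|\psi(x)|^2\le n$. For some $\eta_n\le1/2$, the matrix $\hat\Sigma=n^{-1}\sum_{t\le n}\psi(X_t)\psi(X_t)^{\mathrm T}$ satisfies $\Pr(|\hat\Sigma-I|_{\rm op}>\eta_n)\le1/n$.

### 5.3 Convergence and Optimality

**Theorem 3.** *Suppose that the Assumptions hold, $1-\gamma\le\nu\le1$ and $\gamma^J\le1/n$. There is a constant $C_*$, depending only on $m$, such that for every $c\ge0$ and every*
$$\lambda\ge\lambda_n:=C_*\frac{\sigma w(\nu)}{\nu\sqrt n},$$
*the policy of Section 3 satisfies*
$$\mathbb EV_c(\hat\pi_\lambda)\ge V^*_{c+\lambda}-\lambda\nu-C\Delta_n,\qquad \Delta_n=(c+\lambda)\sqrt{\frac{K\ln n}n}+\eta_n\sigma\sqrt{\frac Kn}+\frac Bn .$$
*In particular, $V_c^*(\nu)-\mathbb EV_c(\hat\pi_\lambda)\le2\lambda\nu+C\Delta_n$.*

Thus the estimated policy, charged the true cost, does nearly as well as an oracle who is charged the inflated cost. When $c\le\lambda=\lambda_n$ and $\eta_n\to0$, the term $\Delta_n$ is $o(n^{-1/2})$ for a fixed process and basis. The next result evaluates the leading term and shows that it cannot be improved.

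**Theorem 4.** *Let $1-\gamma\le\nu\le1$.*

1. *With $p=1+\ln(1/\nu)$,*
$$\max_{j\le1/\nu}|D_j|_1\lesssim\frac{w(\nu)}\nu\lesssim\sqrt p\,\max_{j\le1/\nu}|D_j|_p .$$
2. *Fix the state process, $\mathcal F$, $\gamma$, $\nu$, $B$ and $\sigma$. Suppose that the Assumptions hold for large $n$ with $\eta_n\to0$. Let the errors be i.i.d. normal with variance $\sigma^2$, independent of the states, and let the rewards range over the elements of $\mathcal F$ bounded by $B$. Then, for all large $n$,*
$$\sup_{0\le c\le\lambda_n}\mathcal R(\nu,c)\asymp\frac{\sigma w(\nu)}{\sqrt n}.$$
*The upper bound is attained by $\hat\pi_{\lambda_n}$. The lower bound holds even if the transition law is known.*

**Example 1.** (Transient predictors) Let the state consist of a Markov chain that is uniform on $K_0$ points and of $K_1$ independent random signs, redrawn each period. Let $\mathcal F$ be spanned by the dummies of the chain and the signs. Then $D_j^2\le j^2K_0+K_1$, so that
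$$w(\nu)\lesssim\sqrt{p\,(K_0+\nu^2K_1)}.$$
Each transient predictor counts as only $\nu^2$ parameters. The algorithm need not be told which predictors these are.

**Example 2.** (Random walk with unknown dynamics) In the setting of Theorem 2, let $\mathcal F$ contain all functions. For $j\le L^2$, the bound (A.2) below gives $D_j^2\lesssim K\sum_{i<2j}(1+i)^{1-d/2}$. Hence, for large $n$, the regret of $\hat\pi_{\lambda_n}$ is at most of order
$$p\,\nu^{\min\{1,d/4\}}\,\sigma\sqrt{K/n}.$$
For $d\in\{2,3\}$ and $\nu\asymp L^{-2}$, this is $\sigma(\ln K)/\sqrt n$. By Theorem 2, all linear and myopic rules are worse by a factor $\sqrt K$, up to logarithms.

## 6 Conclusion

An inflated switching cost is a rate-optimal regulariser, and linear shrinkage of the forecasts cannot reproduce it. It works through the continuation value, which compares the cumulative gain from a switch with the estimation error of that gain. This gives a theoretical basis for the two findings of Cordoni et al. (2023) described in the Introduction.

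Two questions remain open. Theorem 1 uses the transition law, while Theorem 3 dispenses with it only when the sample is large relative to $K$. We do not know whether a model-free method attains the rates of Corollary 1. We have also treated $\lambda$ as nonrandom. Any upper bound on $\sigma w(\nu)$ gives a valid choice, but we have not analysed its estimation.

## Appendix

## A.1 Remarks on Assumptions

**Assumption 1.** The errors may be correlated with the next state. This allows predictors built from past returns.

**Assumption 2.** This is a zero approximation error condition, as in Theorem 1 of Cordoni et al. (2023). It holds in Examples 1 and 2. The proof uses $\mathbb Kf\in\mathcal F$ only for $f=U_a(q)$ with $q_0,\dots,q_m\in\mathcal F$.

**Assumption 3.** Suppose, as in that paper, that the state is exponentially beta mixing and $\sup_x|\psi(x)|^2=O(K)$. Split the sample into $O(\ln n)$ equally spaced subsamples and couple each with an independent sample (Yu, 1994). The matrix Chernoff inequality (Tropp, 2012) then gives $\eta_n=O(\sqrt{K/n}\,\ln n)$, with a constant depending on the mixing rate.

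## A.2 Proofs

Auxiliary symbols are local to each subsection. We write $y_+=\max\{y,0\}$ and $y_-=(-y)_+$.

### A.2.1 Turnover and Estimation Errors

The *occupancy* of strategy $a$ under $\pi$ is the function $u_a^\pi$ defined by
$$\langle u_a^\pi,f\rangle=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,1_{\{A_t=a\}}f(X_t).$$
It takes values in $[0,1]$ because each $X_t$ has law $P$.

**Lemma A.1.** *For every policy and $a\ge1$, $\tau(u_a^\pi)\le\nu(\pi)$. Conversely, each measurable $u$ with values in $[0,1]$ equals $u_1^\pi$ for a policy that uses only strategies 0 and 1 and has $\nu(\pi)=\tau(u)$.*

**Proof.** By the Markov property and $A_{-1}=0$,
$$\langle u_a^\pi,(I-\mathbb G)f\rangle=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\big(1_{\{A_t=a\}}-1_{\{A_{t-1}=a\}}\big)f(X_t).$$
Taking the supremum over $|f|\le1$ gives the first claim.

For the converse, let $v=\mathbb G^*u\in[0,\gamma]$. In the current state, switch from 0 to 1 with probability $\alpha=(u-v)_+/(1-v)$, and from 1 to 0 with probability $\beta=(v-u)_+/v$, where $0/0=0$. The occupancy of this policy solves
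$$u'=\alpha+(1-\alpha-\beta)\mathbb G^*u'.$$
The right-hand side is a contraction in the uniform norm, and $u$ is a solution. Hence $u'=u$. The turnover is $P[\alpha(1-v)+\beta v]=|u-v|_1$. ∎

For a random function $e$, define
$$\mathcal M(e,\lambda)=\sup_{0\le u\le1}\{\langle u,e\rangle-\lambda\tau(u)\}\ge0 .$$
With $\nu$ fixed, we say that $\lambda$ *absorbs* $e$ if $\mathbb E\mathcal M(e,\lambda)\le\lambda\nu$. Any larger number then also absorbs $e$.

**Lemma A.2.**

1. *If $\lambda$ absorbs $e$ and $\lambda'$ absorbs $e'$, then $\lambda+\lambda'$ absorbs $e+e'$.*
2. *$\mathbb E|e|_1/\nu$ absorbs $e$.*
3. *For an integer $j\ge1$ and $p\ge\max\{1,\ln(1/(\nu j))\}$, the number $3j(\mathbb E|g|_p^p)^{1/p}$ absorbs $(I-\mathbb G^j)g$.*
4. *Suppose that $1\in\mathcal F$, $\nu\ge1-\gamma$, and $\mathbb E\exp(b^{\mathrm T}z)\le\exp(s^2|b|^2/2)$ for all $b\in\mathbb R^K$. Then $C_2\,s\,w(\nu)/\nu$ absorbs $\psi^{\mathrm T}z$, for an absolute constant $C_2\ge1$.*

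**Proof.** Points 1 and 2 follow from the definition.

*Point 3.* The function $\omega=(I-(\mathbb G^*)^j)u$ satisfies $|\omega|\le1$ and, by telescoping, $|\omega|_1\le j\tau(u)$. Hence, for $b>0$,
$$\langle\omega,g\rangle\le bj\tau(u)+P(|g|-b)_+\le bj\tau(u)+b^{1-p}|g|_p^p .$$
For $b=3(\mathbb E|g|_p^p)^{1/p}$, the last term has expectation $3^{-p}b\le bj\nu$.

*Point 4.* Take $s=1$ and let $Y(\nu')=\sup\{\langle u,\psi^{\mathrm T}z\rangle:0\le u\le1,\ \tau(u)\le\nu'\}$. The vectors $P(u\psi)$ lie in the unit ball and include zero. For such an index set, Talagrand's comparison inequality (Vershynin, 2018, Theorems 8.5.5 and 8.6.1) gives
$$\Pr\big(Y(\nu')>C(w(\nu')+y)\big)\le2\exp(-y^2),\qquad y\ge0 .$$
Dividing $u$ by $2^k$ shows that $w(2^k\nu)\le2^kw(\nu)$. Using $u=0$ and $u=1$ shows that $w(\nu)\ge(2\pi)^{-1/2}$. Moreover,
$$\mathcal M(\psi^{\mathrm T}z,\lambda)\le Y(\nu)+\sum_{k\ge1}\big(Y(2^k\nu)-2^{k-1}\lambda\nu\big)_+ .$$
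If $\lambda\nu\ge4Cw(\nu)$, the $k$th summand has expectation $\lesssim\exp(-4^kw(\nu)^2)$. The right-hand side then has expectation $\lesssim w(\nu)$, and the claim follows. ∎

The next lemma turns absorption into a guarantee for the policy.

**Lemma A.3.** *Let $e_0=0$, and let $(q^t)_{t\ge0}$ be uniformly bounded functions with*
$$q_a^t=\mu_a+e_a+\xi_a^t+\mathbb GU_a(q^{t+1}).$$
*Suppose that $\hat\pi$ maximises $q_b^t(X_t)-(c+\lambda)1_{\{b\ne A_{t-1}\}}$ at each date. Then, for every policy $\pi$,*
$$V_c(\hat\pi)\ge V_{c+\lambda}(\pi)+\sum_{a\ge1}\big[\langle u_a^\pi,e_a\rangle-\mathcal M(e_a,\lambda/m)\big]-2\Xi, \tag{A.1}$$
*where $\Xi=(1-\gamma)\sum_t\gamma^t\sum_a|\xi_a^t|_1$. If instead $\hat\pi$ is optimal for the rewards $\mu+e$ and the cost $c+\lambda$, then (A.1) holds with $\Xi=0$.*

**Proof.** Every policy satisfies
$$q^t_{A_t}(X_t)-(c+\lambda)1_{\{A_t\ne A_{t-1}\}}\le U_{A_{t-1}}(q^t)(X_t)+\max_bq_b^t(X_t),$$
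with equality for $\hat\pi$. Substitute the equation for $q^t$ on the left, take expectations, multiply by $(1-\gamma)\gamma^t$, and sum. By the Markov property, the terms in $U$ telescope to a quantity that does not depend on the policy. Therefore
$$V_{c+\lambda}(\hat\pi)+\sum_a\langle u_a^{\hat\pi},e_a\rangle\ge V_{c+\lambda}(\pi)+\sum_a\langle u_a^\pi,e_a\rangle-2\Xi .$$
In the second case, this holds by definition with $\Xi=0$. To conclude, note that $V_c(\hat\pi)=V_{c+\lambda}(\hat\pi)+\lambda\nu(\hat\pi)$, and that $\nu(\hat\pi)\ge m^{-1}\sum_{a\ge1}\tau(u_a^{\hat\pi})$ by Lemma A.1. ∎

### A.2.2 Proof of the Upper Bound in Theorem 1

We use two standard facts about the walk, whose kernel is symmetric. The first is the Gaussian bound (Hebisch and Saloff-Coste, 1993). With $|x-y|$ the distance on the torus,
$$\mathbb K^j(x,y)\lesssim K^{-1}+(1+j)^{-d/2}\exp\Big(-\frac{|x-y|^2}{C(1+j)}\Big). \tag{A.2}$$
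The second is Bernstein's inequality for a stationary reversible chain with spectral gap of order $L^{-2}$ (Paulin, 2015). For a constant $C_1$ depending only on $d$,
$$\Pr\Big(\Big|\sum_{t\le n}f(X_t)-nPf\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{C_1L^2(nPf^2+y|f|_\infty)}\Big). \tag{A.3}$$

Fix $a$, and write $\zeta=\tilde\mu_a-\mu_a$ and $r=r_d(N)$. For a fixed function $h$,
$$\langle h,\zeta\rangle=\frac1n\sum_th(X_t)\varepsilon^a_{t+1}+\Big(\frac1n\sum_th(X_t)\mu_a(X_t)-\langle h,\mu_a\rangle\Big).$$
Given the states, the first term is normal with variance $\sigma^2n^{-2}\sum_th(X_t)^2$. Integrate (A.3) for $f=h^2$ and $f=h\mu_a$, and use $BL\le\sigma$. This gives, for $p\ge1$,
$$\big(\mathbb E|\langle h,\zeta\rangle|^p\big)^{1/p}\lesssim\sigma\sqrt{\frac pn}\,|h|_2+\frac{\sigma^2p}{nB}|h|_\infty .$$
In particular, if $|h|_\infty\lesssim Kj^{-d/2}$ and $|h|_2^2\lesssim\Lambda Kj^{-d/2}$, then
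$$\big(\mathbb E|\langle h,\zeta\rangle|^p\big)^{1/p}\lesssim B\big(y\sqrt\Lambda+y^2\big),\qquad y^2=\frac p{N(\nu j)^{d/2}}. \tag{A.4}$$
For each $x$, write $\mathbb G^{j-1}\zeta(x)=\langle h_j,\zeta\rangle$. By (A.2) and symmetry, for $1\le j,j'\le L^2$,
$$|h_j|_\infty\lesssim Kj^{-d/2},\qquad\langle h_j,h_{j'}\rangle\lesssim K(j+j')^{-d/2}.$$

Let $H$ be the largest power of two with $\nu H\le1$, so that $s\le H\le L^2$. The estimation error is
$$e_a=\hat\mu_a-\mu_a=(\mathbb G^{s-1}-I)\mu_a+\mathbb G^{H-1}\zeta+(\mathbb G^{s-1}-\mathbb G^{H-1})\zeta .$$
By Lemma A.2(3), the first term is absorbed by $3sB\le3Br/\nu$. By Lemma A.2(2) and (A.4), the second is absorbed by $CBN^{-1/2}/\nu\le CBr/\nu$. We show that $CBr/\nu$ also absorbs the third.

*Case $d\le3$.* The third term is $\sum_j(I-\mathbb G^j)\mathbb G^{j-1}\zeta$, summed over $j=s,2s,4s,\dots,H/2$. Use (A.4) with $\Lambda=1$ and $p=1+\ln(1/(\nu j))$. Since $\nu j\ge N^{-1/2}/2$, we have $y\lesssim1$. By Lemma A.2(1) and (3), the sum is absorbed by a constant times
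$$\frac B{\nu\sqrt N}\sum_j(\nu j)^{1-d/4}\sqrt{1+\ln(1/(\nu j))}\lesssim\frac{Br}\nu .$$

*Case $d\ge4$.* The third term is $(I-\mathbb G^s)g$, where $g=\sum_{1\le i<H/s}\mathbb G^{is-1}\zeta$. Use (A.4) with $j=s$, $h=\sum_ih_{is}$ and $p=1+\ln(1/(\nu s))\lesssim\ln N$. We may take $\Lambda=\sum_{i,i'<H/s}(i+i')^{-d/2}$. If $d\ge5$, then $\Lambda\lesssim1$ and $y^2\lesssim1$. If $d=4$, then $\Lambda\lesssim\ln N$ and $y^2\lesssim1/\ln N$. In both cases $(\mathbb E|g|_p^p)^{1/p}\lesssim B$. Hence the term is absorbed by $CsB\le CBr/\nu$.

The same bounds apply to $-e_a$. For the stated $\lambda$, it follows that $\lambda/m$ absorbs both $e_a$ and $-e_a$. If $\nu(\pi)\le\nu$, then $\langle u_a^\pi,e_a\rangle\ge-\mathcal M(-e_a,\lambda/m)-\lambda\nu/m$. Lemma A.3 gives
$$\mathbb EV_c(\hat\pi)\ge V_c^*(\nu)-4\lambda\nu,$$
which is the upper bound. ∎

### A.2.3 Proof of the Lower Bound in Theorem 1

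We set $\mu_a=0$ for $a\ge2$ and bound the average regret under a prior on $\mu_1$.

**Scales.** Let $\kappa=\min\{1/2,1/(32C_1)\}$ and $r=r_d(N)$. Put $\vartheta=1$ if $d\le3$, and $\vartheta=r$ otherwise. Define
$$\ell=\sqrt{\vartheta/\nu},\qquad \rho=\begin{cases}\ell\vartheta^{-\kappa/4},&d=4,\\ \ell,&d\ne4,\end{cases}\qquad\Lambda=1+\ln(\rho/\ell),$$
$$v=v_0\vartheta(\rho/\ell)^d,\qquad\lambda_0=\alpha Br/\nu .$$
We choose $v_0\le1/3$ small, then $\alpha$ small, then $C_0$ large. Until the last step, implicit constants do not depend on these three numbers. The definitions and the conditions on $\nu$ give
$$v\le v_0\sqrt\vartheta,\qquad v^\kappa(\rho/\ell)^2\le v_0^\kappa,\qquad\nu\rho^2(\rho/\ell)^d\le1,\qquad\min\{\ell,\ \nu K\ell^{2-d}\}\ge\sqrt{C_0}. \tag{A.5}$$

**Blocks.** Let $W=\lceil C_3\nu^{-1/2}\rceil$ for a large constant $C_3\ge8$. Divide the first coordinate into intervals of length $4W$, with a shorter remainder. Let $\Omega_+$ and $\Omega_-$ be the sets of states whose first coordinate lies, respectively, in the first and the third quarter of a full interval. By smooth interpolation, there is a function $f_0$ such that
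$$|f_0|\le1,\qquad f_0=\pm1\text{ on }\Omega_\pm,\qquad|(I-\mathbb G)f_0|\le CW^{-2}+1-\gamma\le\nu/2 .$$
Place $M\asymp K/\rho^d$ disjoint cubes of side $\lceil7\rho\rceil$ inside $\Omega_+$, and call them blocks. Then
$$vM/K\asymp v_0\nu\ell^{2-d}. \tag{A.6}$$
For a function $g$ supported on $\{|y|\le3\rho\}$, let $g_i$ be its translate to the centre of block $i$. Let the $\theta_i$ be independent, equal to $1$ with probability $v$ and to $-1$ otherwise. We call block $i$ *good* if $\theta_i=1$. The next lemma shows that the sample cannot locate the good blocks.

**Lemma A.4.** *Let $\mu_1=\mu^\circ+\sum_i\theta_ig_i$, where $\mu^\circ$ is known and, for some $\lambda'\le\lambda_0$,*
$$|g(y)|\lesssim\frac{\lambda'}{\Lambda(\ell^2+|y|^2)}1_{\{|y|\le3\rho\}}.$$
*Let $\bar\theta_i$ be the posterior mean of $\theta_i$. If $\alpha$ is small, then $|g|\le B/2$ and*
$$\sum_i\mathbb E(\bar\theta_i)_+\,|g_i|_1\lesssim v_0^{1+\kappa}\nu\lambda'.$$

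**Proof.** The first claim follows from $\lambda_0/\ell^2=\alpha Br/\vartheta\le\alpha B$. Let $\mathcal I_i=\sigma^{-2}\sum_{t\le n}g_i(X_t)^2$. Since $\sum_yg(y)^2\lesssim\lambda_0^2\ell^{d-4}/\Lambda$,
$$\mathbb E\mathcal I_i\lesssim\alpha^2Nr^2\vartheta^{d/2-2}/\Lambda .$$
This is of order $\alpha^2$ if $d\le3$, and $\alpha^2\ln N$ if $d\ge4$. In the latter case, $\ln(1/v)\gtrsim\ln N$ by (A.5). Hence $\mathbb E\mathcal I_i\le\ln(1/v)/16$ for small $\alpha$. As $g_i^2/\sigma^2\le L^{-2}$, (A.3) gives
$$\Pr\big(\mathcal I_i>\ln(1/v)/8\big)\le2v^\kappa .$$

Given the states, the posterior factorises over blocks. Let $f_\pm$ be the densities of the rewards observed in block $i$ when $\theta_i=\pm1$. They satisfy $\int f_+^2/f_-=\exp(4\mathcal I_i)$. Using $(x-y)_+\le x^2/(4y)$,
$$\mathbb E[(\bar\theta_i)_+\mid X_1,\dots,X_{n+1}]=\int\big(vf_+-(1-v)f_-\big)_+\le v\min\{1,v\exp(4\mathcal I_i)\}.$$
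Thus $\mathbb E(\bar\theta_i)_+\le3v^{1+\kappa}$. Finally, $|g_i|_1\lesssim\lambda'\ell^{d-2}(\rho/\ell)^2/K$. Summing over $i$ and using (A.5) and (A.6) gives the result. ∎

Fix a smooth $\Psi:\mathbb R^d\to[0,1]$ that equals one for $|y|\le1$ and zero for $|y|\ge2$. We use different priors for small and large costs.

**Small costs.** Let
$$\phi(y)=\Psi(y/\rho)\frac{\ell^2}{\ell^2+|y|^2},\qquad g=\frac{\lambda_0}{\Lambda\ell^2}\phi,\qquad\mu^\circ=0 .$$
We claim that
$$\langle\phi_i,g_i\rangle\asymp\lambda_0\ell^{d-2}/K,\qquad\tau(\phi_i)\le C\ell^{d-2}/K. \tag{A.7}$$
The first relation follows from $\sum_y\phi(y)^2\asymp\Lambda\ell^d$. For the second, (A.5) gives $(1-\gamma)\sum_y\phi(y)\lesssim\nu\ell^2\rho^{d-2}\le\ell^{d-2}$. It remains to bound $\sum_y|(I-\mathbb K)\phi(y)|$.

If $d\ne4$, there are $O(\ell^d)$ nonzero terms, each $O(\ell^{-2})$. If $d=4$, the Laplacian of $\ell^2/(\ell^2+|y|^2)$ is $-8\ell^4/(\ell^2+|y|^2)^3$. Its fourth derivatives are $O(\ell^2/(\ell^2+|y|^2)^3)$. By Taylor's theorem, the terms with $|y|\le\rho-1$ sum to $O(\ell^2)$. The other $O(\rho^4)$ nonzero terms are each $O(\ell^2\rho^{-4})$. This proves (A.7).

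Let $k=\lfloor\nu K\ell^{2-d}/C\rfloor$, with $C$ as in (A.7). By (A.5) and (A.6), $k\ge\max\{1,2vM\}$. Let $u$ be the sum of the $\phi_i$ over the first $k$ good blocks, or over all of them if there are fewer. Then $\tau(u)\le\nu$. By Markov's inequality, each block is included with probability at least $v(1-vM/k)\ge v/2$. Lemma A.1, (A.6) and (A.7) give
$$\mathbb EV_c^*(\nu)\ge2c_1\nu\lambda_0-c\nu$$
for a number $c_1\asymp v_0$, which we may take to be at most one.

Now consider any estimated policy, with occupancy $\hat u$. Its average value is at most $\mathbb E\sum_i\bar\theta_i\langle\hat u,g_i\rangle$. Since $g\ge0$, Lemma A.4 bounds this by $Cv_0^{1+\kappa}\nu\lambda_0$. For small $v_0$, the average regret is therefore $\gtrsim v_0\nu\lambda_0$ whenever $c\le c_1\lambda_0$.

**Large costs.** Suppose that $\lambda':=c_1\lambda_0<c\le B/\nu$. We choose $\mu^\circ$ so that it exactly refunds the cost of entering in $\Omega_+$ and of leaving in $\Omega_-$:
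$$\mu^\circ=c(I-\mathbb G)f_0,\qquad g=\lambda'(I-\mathbb G)\chi,\qquad\chi(y)=\frac{\Psi(y/\rho)}\Lambda\ln\frac{5\rho^2}{\ell^2+|y|^2}.$$
Then $|\mu^\circ|\le B/2$ and $0\le\chi\le2$. Moreover, $\chi\ge1/2$ on the *core* $\{|y|\le\ell\}$. The second differences of $\chi$ are $O(1/(\Lambda(\ell^2+|y|^2)))$, and $1-\gamma\le\nu\le1/(\Lambda\rho^2)$ by (A.5). Hence Lemma A.4 applies, and $|\mu_1|\le B$.

For an occupancy $u$, put $\omega=(I-\mathbb G)u$. By symmetry of $\mathbb G$,
$$\langle u,\mu_1\rangle-c\tau(u)=\lambda'\sum_i\theta_i\langle\omega,\chi_i\rangle-c\,P(|\omega|-\omega f_0). \tag{A.8}$$
By Lemma A.1, this bounds the value of any policy with occupancy $u$, and some policy attains it.

For an estimated policy, take the posterior mean of (A.8). The function $|\omega|-\omega f_0$ is nonnegative and equals $2\omega_-$ on the blocks. A block with $\bar\theta_i<0$ contributes at most $\lambda'\langle\omega_-,\chi_i\rangle$. This is offset by the last term because $\lambda'\chi\le2c$. A block with $\bar\theta_i\ge0$ contributes $\bar\theta_i\langle u,g_i\rangle\le\bar\theta_i|g_i|_1$. By Lemma A.4,
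$$\mathbb EV_c(\hat\pi)\le Cv_0^{1+\kappa}\nu\lambda'. \tag{A.9}$$

Let $\mathcal C_i$ be the core of block $i$, $\mathcal C$ the union of all cores, and $\mathcal C_+$ the union of the good ones. An oracle can select strategy 1 on $\mathcal C_+$, select strategy 0 on $\Omega_-$, and otherwise not switch. Its occupancy is $1$ on $\mathcal C_+$, is $0$ on $\Omega_-$, and satisfies $u=\mathbb Gu$ elsewhere. Thus $\omega\ge0$ on $\mathcal C_+$, $\omega\le0$ on $\Omega_-$, and $\omega=0$ elsewhere. It follows that the last term of (A.8) vanishes and that $\tau(u)=\langle u,(I-\mathbb G)f_0\rangle\le\nu$. Therefore
$$V_c^*(\nu)\ge\frac{\lambda'}2\langle\omega,1_{\mathcal C_+}\rangle=\frac{\lambda'}2\langle u,(I-\mathbb G)u\rangle\ge\frac{\lambda'}2\langle u,(I-\mathbb K)u\rangle .$$
Every state is within $8W$ steps of $\Omega_-$ along the first axis, and $u$ vanishes there. Summing increments along this axis and using the Cauchy–Schwarz inequality gives $|u|_2^2\lesssim W^2\langle u,(I-\mathbb K)u\rangle$. Hence
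$$V_c^*(\nu)\gtrsim\lambda'\langle u,\Gamma^{-1}u\rangle,\qquad\Gamma=((1+\nu)I-\mathbb K)^{-1}=\sum_{j\ge0}(1+\nu)^{-j-1}\mathbb K^j .$$

Let $\beta=\mathbb EP(\mathcal C_+)=vP(\mathcal C)\asymp v_0\nu\ell^2$. Since $\beta=\mathbb E\langle u,1_{\mathcal C_+}\rangle$, the Cauchy–Schwarz inequality gives
$$\beta^2\le\mathbb E\langle u,\Gamma^{-1}u\rangle\;\mathbb E\langle1_{\mathcal C_+},\Gamma1_{\mathcal C_+}\rangle .$$
By independence of the $\theta_i$, the last factor is at most
$$\beta\big(v|\Gamma1_{\mathcal C}|_\infty+\max_i|\Gamma1_{\mathcal C_i}|_\infty\big).$$
We show that both terms in brackets are $O(\ell^2)$.

The centres of the cores are at least $7\rho$ apart. Hence (A.2) gives $|\mathbb K^j1_{\mathcal C}|_\infty\lesssim(\ell/\rho)^d$ for $j=\lceil\rho^2\rceil$, and so for all larger $j$. Using (A.5),
$$v|\Gamma1_{\mathcal C}|_\infty\lesssim v\rho^2+v(\ell/\rho)^d/\nu\lesssim\ell^2 .$$
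If $d\le3$, then $|\Gamma1_{\mathcal C_i}|_\infty\le1/\nu=\ell^2$. If $d\ge4$, then (A.2) and (A.5) give
$$|\Gamma1_{\mathcal C_i}|_\infty\lesssim\sum_{j\ge0}\min\{1,\ell^d(1+j)^{-d/2}\}+\frac{\ell^d}{K\nu}\lesssim\ell^2 .$$

Consequently, $\mathbb EV_c^*(\nu)\gtrsim\lambda'\beta/\ell^2\asymp v_0\nu\lambda'$. For small $v_0$, this is at least twice the bound (A.9). With $v_0$ and $\alpha$ now fixed, the average regret is $\gtrsim\nu\lambda_0\asymp Br$ in both cost regimes. ∎

### A.2.4 Proof of Theorem 2

Write $\delta=\sigma\sqrt{K/n}$. Always holding strategy 1 has turnover $1-\gamma\le\nu$. Hence $V_0^*(\nu)=\mu_1$ when $\mu_1$ is a positive constant.

*Point 1.* Define $\ell\in[1,\nu^{-1/2}]$ by $\nu\ell^2=\max\{\nu,N^{-2/(d+4)}\}$. Take $M\asymp K/\ell^d$ disjoint cubes of side $\lceil7\ell\rceil$, with cores of radius $\ell$. Let $n_i$ be the number of visits to cube $i$, and put $s_0^2=16\,\mathbb En_i\asymp n\ell^d/K$. Normalise the weights so that $\sum_th_t(x)^2$ is zero or one, and let $s(x)=\sum_th_t(x)$. Let $\bar p$ be the average of $\Pr(s(x)<s_0)$ over the points of the cores.

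Suppose that $\bar p\ge1/2$, and take $\mu_1\equiv\min\{B,\sigma/s_0\}$. When $s(x)<s_0$, the forecast at $x$ is either zero or conditionally normal with mean at most $\sigma$ and variance $\sigma^2$. It is then nonpositive with probability bounded away from zero. Since the cores have measure $\asymp1$, the regret is $\gtrsim\min\{B,\delta\ell^{-d/2}\}$.

Suppose instead that $\bar p<1/2$. Choose uniformly at random
$$k=\min\{M,\lfloor\nu K\ell^{2-d}/C\rfloor\}$$
cubes, where $C$ is a large constant. As $d\ge2$, we have $\nu K\ell^{2-d}\ge C_0$, so that $k\asymp\nu\ell^2M$. Give the chosen cubes independent symmetric signs $\theta_i$, and set $\theta_i=0$ for the others. Let $\phi$ equal $1$ for $|y|\le\ell$, $1/2$ for $\ell<|y|\le2\ell$, and $0$ otherwise. Put
$$\mu_1=\frac B3\Big(-1+2\sum_i\theta_i\phi_i\Big).$$
Let $u$ be the sum of the translates of $\Psi(\cdot/\ell)$ over the cubes with $\theta_i=1$. As in (A.7), $\tau(u)\le\nu$. Also, $u=1$ where $\mu_1>0$ and $u=0$ where $\mu_1<0$. Hence $V_0^*(\nu)=P(\mu_1)_+$.

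Take $x$ in core $i$, and condition on the states and on $\theta_i=1$. On the event $\{s(x)\ge s_0,\ n_i\le s_0^2/4\}$,
$$-s(x)+2\sum_th_t(x)\phi_i(X_t)\le-s_0+2\sqrt{n_i}\le0 .$$
The other cubes and the errors add a symmetric random variable to the forecast. The rule therefore selects strategy 0 at $x$ with probability at least $1/2$. By Markov's inequality, the event has average probability at least $1/4$ over the cores. The average regret is thus $\gtrsim Bk/M\asymp B\nu\ell^2$.

In both cases the regret is $\gtrsim\min\{B\nu\ell^2,\delta\ell^{-d/2}\}$. Since $\delta\ell^{-d/2}=BN^{-1/2}(\nu\ell^2)^{-d/4}$, the choice of $\ell$ gives the claim.

*Point 2.* For large $n$, we have $\delta\le B$ and, with probability at least $1/2$, every state is visited between $n/(2K)$ and $2n/K$ times. Condition on such a path. The sample means are then independent normal variables with variances in $[\delta^2/2,2\delta^2]$.

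If $\lambda\ge\delta(1+2\sqrt{\ln2K})$, take $\mu_1\equiv\delta$. By the union bound, no sample mean exceeds $\lambda$ with probability at least $1/2$. The rule then never leaves strategy 0.

Otherwise, take $\mu_1\equiv\delta/\sqrt{\ln2K}$. The standard normal hazard rate at $y$ is at most $1+y_+$. Hence, for each sample mean, the probability of falling below $-\lambda$ is at least a constant times that of exceeding $\lambda$. Condition also on the evaluation path and on the set of states whose sample mean lies outside $[-\lambda,\lambda]$. Until this set is visited, $A_t=0$. Afterwards, $A_t$ is determined by the sign of the sample mean at the last visit. Thus $\Pr(A_t=0)\gtrsim1$ for all $t$. In both cases the regret is $\gtrsim\mu_1$. ∎

### A.2.5 Proof of Theorem 3

Write $c'=c+\lambda$ and take $C_*=\sqrt2\,mC_2$. Since $w(\nu)\gtrsim1$, we have $c'\gtrsim\sigma/\sqrt n$.

Let $\iota_t$ be the indicator that $\sum_{i\le t}\psi(X_i)\psi(X_i)^{\mathrm T}$ has operator norm at most $2n$. For martingale differences $\zeta_{t+1}$ that are conditionally sub-Gaussian with parameter $s$, set
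$$z(\zeta)=\frac1n\sum_{t\le n}\iota_t\psi(X_t)\zeta_{t+1}.$$
We have $\sum_t\iota_t(b^{\mathrm T}\psi(X_t))^2\le2n|b|^2$. The exponential supermartingale therefore gives
$$\mathbb E\exp(b^{\mathrm T}z(\zeta))\le\exp(s^2|b|^2/n). \tag{A.10}$$
Put $e_a=\psi^{\mathrm T}z(\varepsilon^a)$. It has mean zero, and $\lambda/m$ absorbs it by Lemma A.2(4). For a bounded function $U$, write $z(U)$ for $z(\zeta)$ with $\zeta_{t+1}=U(X_{t+1})-\mathbb KU(X_t)$.

Let $\mathcal E$ be the event that $|\hat\Sigma-I|_{\rm op}\le\eta_n$ and $\max_a|z(\varepsilon^a)|\le\sigma\sqrt n$. Since $\mathbb E|z(\varepsilon^a)|^2\le2\sigma^2K/n$ and $K\le n$, we have $\Pr(\mathcal E^c)\lesssim1/n$. On $\mathcal E$, every $\iota_t$ equals one.

Set $q^t=q^{(J-t)}$ for $t<J$, and $q^t=0$ otherwise. By Assumption 2, the equation of Lemma A.3 holds on $\mathcal E$ with
$$\xi_a^t=\psi^{\mathrm T}\big[(\hat\Sigma^{-1}-I)z(\varepsilon^a)+\gamma\hat\Sigma^{-1}z(U_a(q^{t+1}))\big],\qquad t<J,$$
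and $\xi_a^t=-\mu_a-e_a$ for $t\ge J$.

We bound $z(U_a(q^{t+1}))$ uniformly. Least squares does not increase the empirical norm, and $|U_a|\le c'$. On $\mathcal E$, each iterate with $j\ge1$ therefore has the form $q_a^{(j)}=\mu_a+\psi^{\mathrm T}b_a$, with $|b_a|\le2\sigma\sqrt n+2c'\lesssim nc'$. Let $\mathcal U$ be the nonrandom class of all functions $U_a(q)$ with $q$ of this form, together with zero.

Since $|\psi|\le\sqrt n$, the class $\mathcal U$ has a $(c'/n)$-net in the uniform norm of log-cardinality $\lesssim K\ln n$. By Hoeffding's lemma, each element of the net satisfies (A.10) with $s=c'$. On $\mathcal E$, we also have $|z(U)-z(U')|\le3|U-U'|_\infty$. The sub-Gaussian maximal inequality, over this net and a $1/2$-net of the unit sphere, gives
$$\mathbb E\,1_{\mathcal E}\sup_{U\in\mathcal U}|z(U)|\lesssim c'\sqrt{K\ln n/n}.$$
Together with $|\hat\Sigma^{-1}-I|_{\rm op}\le2\eta_n$ and $\gamma^J\le1/n$, this yields $\mathbb E1_{\mathcal E}\Xi\lesssim\Delta_n$.

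Fix $\pi$ and integrate (A.1) over $\mathcal E$. The terms $\mathcal M(e_a,\lambda/m)$ contribute at most $\lambda\nu$ in total. The variable $\langle u_a^\pi,e_a\rangle$ has mean zero and variance at most $2\sigma^2/n$. Hence
$$|\mathbb E1_{\mathcal E}\langle u_a^\pi,e_a\rangle|=|\mathbb E1_{\mathcal E^c}\langle u_a^\pi,e_a\rangle|\lesssim\sigma/n\lesssim\Delta_n .$$
On $\mathcal E^c$, we use $V_{c+\lambda}(\pi)-V_c(\hat\pi_\lambda)\le2B+c$, which contributes $O(\Delta_n)$. Taking the supremum over $\pi$ proves the first statement. The second follows from $V^*_{c+\lambda}\ge V_c^*(\nu)-\lambda\nu$. ∎

### A.2.6 Proof of Theorem 4

*Point 1.* Let $Z_j=\sum_{i<j}\mathbb G^iZ$. Then $Z_j(x)$ is normal with mean zero and standard deviation $D_j(x)$. For $j\le1/\nu$, take $h=1_{\{Z_j>0\}}$ and $u=\nu\sum_{i<j}(\mathbb G^*)^ih$. We have $0\le u\le1$ and $\tau(u)=\nu|h-(\mathbb G^*)^jh|_1\le\nu$. Therefore
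$$w(\nu)\ge\mathbb E\langle u,Z\rangle=\nu\,\mathbb EP(Z_j)_+=\nu|D_j|_1/\sqrt{2\pi}.$$

For the upper bound, let $H=\lfloor1/\nu\rfloor$. Averaging the identity $(I-\mathbb G)Z_j=Z-\mathbb G^jZ$ over $0\le j<H$ gives
$$Z=\frac{Z_H}H+(I-\mathbb G)\frac1H\sum_{j<H}Z_j .$$
By Lemma A.2(1)–(3), $Z$ is absorbed by $\lambda'=C\sqrt p\max_{j\le H}|D_j|_p$. Hence $w(\nu)\le\lambda'\nu+\mathbb E\mathcal M(Z,\lambda')\le2\lambda'\nu$.

*Point 2.* The upper bound follows from Theorem 3, since $\Delta_n=o(n^{-1/2})$ uniformly in $c\le\lambda_n$. For the lower bound, let $\alpha=1/(6C_2)$ and take
$$\mu_1=\frac{\alpha\sigma}{\sqrt n}Z,\qquad\mu_a=0\quad(a\ge2),\qquad c=\sqrt2\,C_2\alpha^2\frac{\sigma w(\nu)}{\nu\sqrt n}\le\lambda_n .$$
By Lemma A.1, $\mathbb EV_c^*(\nu)\ge\alpha\sigma w(\nu)/\sqrt n-c\nu$.

Let $\bar\mu$ be the posterior mean of $\mu_1$. By the same lemma, every estimated policy has average value at most $\mathbb E\mathcal M(\bar\mu,c)$. Given the states, the coefficient vector of $\bar\mu$ is normal with mean zero and covariance
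$$\frac{\alpha^4\sigma^2}n\hat\Sigma(I+\alpha^2\hat\Sigma)^{-1}.$$
When $|\hat\Sigma|_{\rm op}\le2$, Lemma A.2(4) shows that $c$ absorbs $\bar\mu$ conditionally on the states. The complementary event has probability at most $1/n$ and contributes $o(n^{-1/2})$. The average regret is therefore at least
$$\frac{\alpha\sigma w(\nu)}{\sqrt n}-2c\nu-o(n^{-1/2})\ge\frac{\alpha\sigma w(\nu)}{2\sqrt n}-o(n^{-1/2}).$$
Finally, the regret is at most $|\mu_1|_1+c$, and $\Pr(|\mu_1|_\infty>B)\to0$. By dominated convergence, this event contributes $o(n^{-1/2})$. The lower bound thus holds over rewards bounded by $B$. ∎
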